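# Near-Linear-Size Translations of P-log into LP^MLN

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yang showed that every consistent P-log program can be turned into an LP^MLN program whose probabilistic stable models correspond one-to-one to the possible worlds of nonzero probability and have the same probabilities. Once ground, their translation can be exponentially large. This paper shows that the blow-up is unavoidable for a one-to-one translation, and that it disappears when an exponentially small share of the probability may go to additional stable models. For a consistent ground P-log program of length $N$ with rational probabilities, and any $k\ge 1$, we construct a ground LP^MLN program of size $\tilde O(N+k)$ that gives every world exactly its probability. One stable model per world carries at least a $1-2^{-k}$ share of that probability, and these stable models are ordered by probability exactly as the worlds are. The size is worst-case optimal up to polylogarithmic factors for all $k$ up to $2^{\Omega(N/\log N)}$, whereas the optimal one-to-one translation has size $2^{\Theta(N/\log N)}$. Polynomial-size translations that preserve probabilities also exist for arbitrary real probabilities and, in the rational case, with at most three stable models per world.

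## 1 Introduction

LP^MLN (Lee and Wang 2016) and P-log (Baral, Gelfond, and Rushton 2009) attach probabilities to answer sets in different ways. In LP^MLN, the probability of a stable model is proportional to a product of constants written in the program. In P-log, a value with no assigned probability receives a *default probability*, obtained by subtracting the assigned probabilities from 1. The numbers subtracted may change from one world to another.

Lee and Wang (2016) embedded in LP^MLN a fragment of P-log without such dynamic default probabilities, and Balai and Gelfond (2016) studied the opposite direction. Lee and Yang (2017, Theorem 3) embedded all of P-log, with a probability-preserving 1-1 correspondence. Their translation has linearly many rule schemas, but one of these is
$$\ln(x):\quad \bot\leftarrow \mathit{not}\ \mathit{TotalDefPr}(c,x).$$
It stands for a separate weighted formula for each remaining probability $x$, and $n$ probability assignments can produce $2^n$ values of $x$. The P-log front end of the later system *plingo* (Hahn et al. 2022) likewise takes the logarithm of the remaining probability as a weight.

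There are two easy ways to avoid this growth, and each loses something. Rounding the logarithms keeps the 1-1 correspondence but changes the probabilities. Spreading the probability of a world over many stable models, as in reductions from weighted to unweighted model counting (Chakraborty et al. 2015), keeps the probabilities. But then a most probable stable model need not come from a most probable world.

The first part of this paper gives a translation that keeps both the probabilities and the order of the worlds, and is one-to-one except for a $2^{-k}$ share of the probability of each world. For ground programs with rational probabilities, its ground size is nearly linear in $k$ and the input length. We also give polynomial-size variants for real probabilities and, using disjunctive rules, for a constant number of stable models per world.

The second part shows that the exceptional share cannot be removed, and that the dependence on $k$ is optimal up to polylogarithmic factors. The bound for one-to-one translations uses the multiplicative independence argument that Zhang, Holtzen, and Van den Broeck (2020) applied to deterministic probabilistic circuits. For finite $k$ we need a quantitative version of that argument. Related separations are known for arithmetic circuits (Choi and Darwiche 2017), and between additive and multiplicative decision diagrams (Fargier et al. 2014).

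## 2 Preliminaries

We write $\tilde O$ and $\tilde\Theta$ for bounds that hold up to polylogarithmic factors, $\log$ for the binary logarithm, and $\pi(x)$ for the number of primes up to $x$.

### 2.1 Review: LP^MLN

A ground LP^MLN program $\Lambda$ is a finite set of weighted propositional formulas $w:F$. A formula is *soft* if $w$ is real and *hard* if $w$ is the symbol $\alpha$. An interpretation $I$ that is a stable model of the formulas it satisfies has weight $\exp(\sum_{w:F\in\Lambda,\,I\models F}w)$, and other interpretations have weight 0. The probability $P_\Lambda(I)$ is the limit of the normalized weight as $\alpha\to\infty$. If it is positive, $I$ is a *probabilistic stable model*.

All probabilistic stable models satisfy equally many hard formulas. Hence there is a constant $Z>0$ such that each of them has probability
$$P_\Lambda(I)=Z^{-1}\exp\Big(\sum_{w:F\text{ soft},\ I\models F}w\Big).\tag{1}$$
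If all soft formulas are constraints and the hard part has a stable model, then the probabilistic stable models are exactly the stable models of the hard part (Lee and Wang 2016, Proposition 2; Hahn et al. 2022, Proposition 1).

A *weak constraint* $:\sim F\ [w@l]$ charges a stable model that satisfies $F$ the penalty $w$ at level $l$. Optimal stable models minimize the total penalties lexicographically, from the highest level down.

### 2.2 Review: P-log

We use the definitions of Lee and Yang (2017), and all P-log programs are ground. Atoms have the form $c=v$, where $c$ is an *attribute* and $v$ belongs to the finite set $\mathit{Range}(c)$. A program $\Pi$ consists of normal rules, observations $\mathit{Obs}(\cdot)$, actions $\mathit{Do}(c=v)$, and random selection rules and pr-atoms of the respective forms
$$[r]\ \mathit{random}(c:\{x:p(x)\})\leftarrow\mathit{Body},\qquad pr_r(c=v\mid C)=p_0,$$
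with $p_0\in[0,1]$. We write $\mathit{random}(c)$ when $p$ holds for all values.

Let $\tau_0(\Pi)$ consist of:

- the normal rules, and the observations and actions as facts;
- $c=v\leftarrow \mathit{Do}(c=v)$ and $\mathit{Intervene}(c)\leftarrow \mathit{Do}(c=v)$, for each action;
- $c=v_1;\dots;c=v_n\leftarrow\mathit{Body},\mathit{not}\ \mathit{Intervene}(c)$, for each random selection rule, where $\mathit{Range}(c)=\{v_1,\dots,v_n\}$.

We denote the signature by $\sigma$. The *possible worlds* are the stable models of $\tau_0(\Pi)$ that satisfy three kinds of constraints: each attribute has at most one value, each randomly selected value $v$ satisfies $p(v)$, and the observations hold.

An atom $c=v$ is *possible* in $W$ due to $r$ if $W\models\mathit{Body}\land p(v)\land\neg\mathit{Intervene}(c)$. A pr-atom is *applied* in $W$ if its atom is possible due to $r$ and $W\models C$. As usual, we assume that in each possible world at most one random selection rule per attribute has a true body, and at most one pr-atom per atom is applied.

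For each attribute $c$, define $f_c(W)$ as follows.

- If $W$ contains no atom $c=v$ that is possible in $W$, then $f_c(W)=1$.
- If it contains one, and a pr-atom for that atom is applied, then $f_c(W)$ is the probability in that pr-atom.
- Otherwise $f_c(W)=\max(0,1-s)/m$. Here $s$ is the sum of the probabilities in the applied pr-atoms for $c$, and $m$ is the number of possible values of $c$ with no applied pr-atom.

The unnormalized probability is $\hat\mu(W)=\prod_c f_c(W)$, taken to be 0 if $W$ is not a possible world. Let $\Omega=\{W:\hat\mu(W)>0\}$. The program is *consistent* if $\Omega\neq\emptyset$, and then $\mu$ is the normalization of $\hat\mu$.

We call $\Pi$ *rational* if its probabilities are given as fractions. Its *length* is the number of its symbols. The signature is listed, each random selection rule is listed with its atoms $c=v$ and $p(v)$, and a fraction counts as many symbols as it has binary digits. The *size* of a ground LP^MLN program is the number of its symbols, with each weight counting as one.

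**Example 1.** Program $\Pi_n$ has Boolean attributes $b_1,\dots,b_n$ and an attribute $c$ with range $\{0,\dots,n\}$. It consists of $\mathit{random}(c)$ and, for $1\le i\le n$,
$$\mathit{random}(b_i),\qquad pr(c=i\mid b_i)=2^{-i},\qquad pr(c=i\mid {\sim}b_i)=0 .$$
Its length is $O(n^2)$. Only $c=0$ has a default probability, namely $1-\sum_i b_i2^{-i}$. The worlds with $c=0$ therefore have the probabilities $A/4^n$ for $A=1,\dots,2^n$.

### 2.3 Review: Circuits for Arithmetic

Circuits consist of binary AND gates and NOT gates. The following operations have circuits of size $\tilde O(t)$ that are constructible in polynomial time:

- addition, comparison, multiplication and division with remainder of $t$-bit integers;
- given an $O(t)$-bit dyadic number $x$, finding a multiple of $2^{-t}$ within $2^{-t}$ of $\ln x$ (for $1\le x\le 2^t$) or of $e^x$ (for $0\le x\le t$).

The corresponding time bounds on multitape Turing machines follow from Schönhage and Strassen (1971) and Brent (1976), and they carry over to circuits by Pippenger and Fischer (1979). Brent treats bounded arguments. The ranges above reduce to that case by $\ln x=\ln(x/2^h)+h\ln2$ and $e^x=(e^{x/2^h})^{2^h}$, with $O(t)$ working bits.

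## 3 Turning P-log into Small LP^MLN Programs

Let $\Pi$ be consistent, and let the signature of $\Lambda$ contain $\sigma$. An *extension* of an interpretation $W$ of $\sigma$ is a probabilistic stable model of $\Lambda$ whose restriction to $\sigma$ is $W$. We say that $\Lambda$ *represents* $\Pi$ if, for every $W$,
$$\sum_{I\text{ an extension of }W}P_\Lambda(I)=\mu(W).$$
All marginal and conditional queries over $\sigma$ then have the same answers in both programs.

A representation is *$k$-accurate*, for $k\in\{1,2,\dots,\infty\}$, if each $W\in\Omega$ has an extension $\phi(W)$ with
$$P_\Lambda(\phi(W))\ \ge\ (1-2^{-k})\,\mu(W).$$
In these terms, Theorem 3 of Lee and Yang (2017) provides an $\infty$-accurate representation.

### 3.1 General Translation

An *expansion* $E$ consists of positive real *parameters* $\theta_1,\dots,\theta_m$ and a circuit with inputs $x,u$ and distinct output gates $\mathit{ok},s_1,\dots,s_m$. We call $u$ the *guess*. Each guess with $\mathit{ok}(x,u)=1$ contributes the *term* $\prod_i\theta_i^{s_i(x,u)}$ at $x$. The size of $E$ is that of its circuit.

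When $x$ consists of the atoms of $\sigma$, we define $\Lambda(\Pi,E)$ using a new atom for each guess bit and each gate. Its hard part consists of:

- $\tau_0(\Pi)$;
- the choice formula $u_i\lor\neg u_i$ for each guess bit;
- $g\leftarrow a,b$ for each gate $g=a\land b$, and $g\leftarrow\mathit{not}\ a$ for each gate $g=\neg a$;
- $\bot\leftarrow\mathit{not}\ \mathit{ok}$.

Its soft part consists of the constraints $\ln\theta_i:\ \bot\leftarrow\mathit{not}\ s_i$.

**Proposition 1.** *Let $\Pi$ be consistent and $D>0$. Suppose that the terms of $E$ at each stable model $W$ of $\tau_0(\Pi)$ sum to $D\hat\mu(W)$. Then $\Lambda(\Pi,E)$ represents $\Pi$. The extensions of $W\in\Omega$ correspond one-to-one to the guesses accepted at $W$, and their probabilities are the corresponding terms divided by $D\sum_{W'}\hat\mu(W')$.*

For rational programs, we first compute the probability of a world as an integer.

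**Lemma 1.** *For a rational program of length $N$, one can construct in polynomial time an integer $D>0$, an integer $L=O(N\log N)$, and a circuit of size $\tilde O(N)$ that maps each stable model $W$ of $\tau_0(\Pi)$ to $A(W)=D\hat\mu(W)$. This number is an even integer less than $2^L$.*

The main step is to write every such integer exactly as a sum of products of a few fixed numbers, with one product making up nearly the whole sum.

**Proposition 2.** *For positive integers $L$ and $k$, one can construct, in time polynomial in $L+k$, an expansion of size $\tilde O(L+k)$ whose input is an $L$-bit integer $A$. It has no terms at $A=0$, and for $2\le A<2^L$:*

- *there are $\tilde O((L+k)^2)$ terms, and their sum is $A$;*
- *one term, $g(A)$, satisfies $0<A-g(A)<2^{-k}$.*

*Each parameter is $1+2^{-i}$ or $2^h$, for integers $i,h$ of absolute value $O(L+k)$.*

**Example 1 continued.** One world of $\Pi_3$ has probability $7/64$. A one-to-one translation must supply the prime 7 through its weights. The idea of Proposition 2, at low accuracy, is to write instead
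$$7=2\cdot2\cdot\tfrac32\cdot\tfrac98+\tfrac14 .$$
This gives the world two extensions, one of which carries $27/28$ of its probability.

The exact product $g(A)$ may have quadratically many digits. The proof reaches nearly linear size because it computes neither $g(A)$ nor $A-g(A)$. It writes the difference as a telescoping sum of nonnegative numbers, and each stable model evaluates only one of them.

Define $\mathrm{plog2lpmln}_k(\Pi)$ as $\Lambda(\Pi,E)$, where $E$ feeds the output of Lemma 1 into the expansion of Proposition 2.

**Theorem 1.** *Let $\Pi$ be a consistent rational P-log program of length $N$, and let $k$ be a positive integer. The ground program $\Lambda=\mathrm{plog2lpmln}_k(\Pi)$ has size $\tilde O(N+k)$ and is constructible in time polynomial in $N+k$. Moreover:*

*(a) $\Lambda$ represents $\Pi$ and is $k$-accurate.*

*(b) For all $W,W'\in\Omega$, we have $\mu(W)\le\mu(W')$ iff $P_\Lambda(\phi(W))\le P_\Lambda(\phi(W'))$. Every other probabilistic stable model is less probable than all the $\phi(W)$.*

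*(c) Each world has $\tilde O((N+k)^2)$ extensions.*

The translation uses no aggregates. Its weights are the expressions $\ln(1+2^{-i})$ and $h\ln 2$, so the size bound also holds in bits. Unlike the translation of Lee and Yang, it is not modular, since one circuit multiplies the factors of all attributes.

By (b), $\phi$ is a 1-1 correspondence between the most probable worlds and the most probable stable models. Theorem 1 of Lee and Yang (2017) turns the latter into optimal stable models under weak constraints with real weights, which solvers then round. Lemma 1 lets us avoid that rounding.

**Corollary 1.** *For a consistent rational P-log program of length $N$, one can construct in polynomial time a ground program with weak constraints, of size $\tilde O(N)$ and with all weights equal to 1, whose optimal stable models correspond one-to-one to the most probable worlds.*

### 3.2 Alternative Translations

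The definition of P-log allows arbitrary real probabilities. Small representations exist in that generality too, with a size that does not depend on the numbers.

**Theorem 2.** *Let $\Pi$ be a consistent P-log program with real probabilities, of length $N$ when each probability counts as one symbol. For every positive integer $k$, it has a $k$-accurate representation of size $\tilde O(N^3+N^2k)$.*

This is an existence statement, and it does not assert property (b).

In the rational case, the number of extensions can be made constant. The construction uses disjunctive hard rules with head cycles and a theorem on sums of integers with small prime factors.

**Theorem 3.** *Every consistent rational P-log program of length $N$ has a representation of size polynomial in $N$ in which each world has at most three extensions. For every positive integer $k$, it also has a $k$-accurate representation of size polynomial in $N+k$ that satisfies Theorem 1(b) and in which each world has at most four extensions.*

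## 4 Lower Bounds for Turning P-log into LP^MLN

The bounds in this section allow arbitrary formulas, auxiliary atoms and real weights. They use no complexity-theoretic assumption.

**Theorem 4.** *Let $\Pi_n$ be the program of Example 1.*

*(a) Every $\infty$-accurate representation of $\Pi_n$ has at least $\pi(2^n)-1=\Omega(2^n/n)$ distinct soft weights.*

*(b) For sufficiently large $k\le 2^n$, every $k$-accurate representation of $\Pi_n$ has $\Omega(k/\log^2k)$ soft formulas.*

Grounding creates no new weights, so (a) also bounds the number of formulas in any first-order LP^MLN program with constant weights whose grounding is such a representation.

Let $S(N,k)$ be the least number such that every consistent rational program of length at most $N$ has a $k$-accurate representation of at most that size.

**Theorem 5.** *There is a constant $\beta>0$ such that, for sufficiently large $N$,*
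$$S(N,k)=\begin{cases}\tilde\Theta(N+k)&\text{if }1\le k\le 2^{\beta N/\log N},\\[2pt] 2^{\Theta(N/\log N)}&\text{if }2^{\beta N/\log N}<k\le\infty.\end{cases}$$

For $k$ up to $2^{\Omega(\sqrt N)}$, the dependence on $k$ is witnessed by $\Pi_n$, whose assigned probabilities always sum to less than 1. Beyond that range we use a second family, which relies on the truncation $\max(0,\cdot)$ in the semantics of Lee and Yang.

## 5 Conclusion

Dynamic default probabilities make one-to-one embeddings of P-log in LP^MLN exponentially large. For ground rational programs, allowing a $2^{-k}$ share of each world's probability on additional stable models reduces the size to $\tilde O(N+k)$, while marginal and MAP inference remain exact. These are bounds on size, and we have not evaluated the translations with solvers. Three extensions per world suffice for polynomial size and one does not. We leave open whether two suffice.

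---

# Appendix

We prove Proposition 1, Lemma 1, Proposition 2, Theorem 1, Corollary 1 and Theorems 2–5, in that order.

## A Proof of Proposition 1

The new atoms do not occur in $\tau_0(\Pi)$, and no added rule has an atom of $\sigma$ in its head. The gate rules are acyclic. By splitting (Ferraris et al. 2009), a stable model of the hard part consists of a stable model $W$ of $\tau_0(\Pi)$, a guess $u$ with $\mathit{ok}(W,u)=1$, and the gate values determined by $W$ and $u$. Every such pair gives one stable model.

Terms are positive, so some guess is accepted at $W$ iff $W\in\Omega$. Since $\Pi$ is consistent, the hard part has a stable model. By Section 2.1, its stable models are therefore the probabilistic stable models.

The $i$-th soft constraint holds iff $s_i$ is true. By (1), the probability of the model given by $(W,u)$ is proportional to its term. All the terms together sum to $D\sum_{W'}\hat\mu(W')$, and the claims follow. ∎

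## B Proof of Lemma 1

With $O(N)$ gates we test the constraints that define possible worlds, using prefix disjunctions for "at most one value". With $O(N)$ more we determine which atoms are possible, which pr-atoms are applied, and which case in the definition of $f_c$ holds for each $c$.

Let the pr-atoms for $c$ have probabilities $a_i/d_i$, and put
$$D_c=|\mathit{Range}(c)|!\,\prod_i d_i .$$
In a possible world, $D_cf_c(W)$ is an integer in $[0,D_c]$. The numbers $D_c$ have $O(N\log N)$ digits in total.

To compute $s$, replace $a_i$ by 0 for each pr-atom that is not applied, and add the fractions along a balanced tree without reducing them. Each of the $O(\log N)$ levels handles numbers whose total length is linear in that of the fractions. The same procedure, restricted to applied pr-atoms whose atom is in $W$, gives the probability assigned to the true value of $c$. A tree of additions gives $m$. A constant number of further arithmetic operations then gives $D_cf_c(W)$. Over all attributes this takes $\tilde O(N)$ gates.

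Put $D=2\prod_cD_c$, and let $L$ be its number of binary digits. The circuit outputs 0 if a constraint fails. Otherwise it outputs $2\prod_c D_cf_c(W)$, computed by a balanced tree of multiplications with $\tilde O(N)$ gates. ∎

## C Proof of Proposition 2

The circuit rejects every guess if $A<2$, so assume $2\le A<2^L$. Let $K=L+k+K_0$, where $K_0\ge3$ is a sufficiently large absolute constant, and let $\eta=2^{-K}$. For a vector $e=(e_0,\dots,e_K)$ of nonnegative integers, put
$$Y(e)=\sum_{i=0}^K e_i\ln(1+2^{-i}).$$
The factors $1+2^{-i}$ are those of the classical shift-and-add algorithms (Muller 2016). Step 1 uses the expansion of the logarithm of a product that Jin and Wu (2019) applied to subset sums, together with binary splitting.

**Step 1. If all $e_i\le K$, then $Y(e)$ can be computed to within $2^{-4K}$ with $\tilde O(K)$ gates.**

Expanding each logarithm with $i\ge1$ gives
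$$Y(e)=e_0\ln2+\sum_{m\ge1}\frac{\kappa_m}{m2^m},\qquad \kappa_m=\sum_{i\mid m,\ i\le K}(-1)^{m/i-1}\,i\,e_i .$$
Since $|\kappa_m|/m\le K^2$, the terms with $m>5K$ contribute at most $K^22^{-5K}\le 2^{-4K-1}$. The integers $\kappa_1,\dots,\kappa_{5K}$ take $O(K\log K)$ operations on $O(\log K)$-bit numbers.

For $0\le a<b\le5K$, let $F(a,b)=\sum_{a<m\le b}\kappa_m/(m2^{m-a})$. Written over the denominator $2^{b-a}\,b!/a!$, this fraction has $O((b-a)\log K)$ digits. We compute $F(0,5K)$ along a balanced tree, using
$$F(a,b')=F(a,b)+2^{a-b}F(b,b').$$
Each level costs $\tilde O(K)$ gates. A final division and an approximation of $\ln 2$ complete the step.

**Step 2. With $\tilde O(K)$ gates we can compute from $A$ a vector $e$ such that**
$$\eta\le\ln A-Y(e)\le6\eta,\tag{2}$$
**with $e_0\le K$, and $e_i\le T:=2\lceil\log K\rceil+2$ for $i\ge1$.**

Start with $e=0$. We perform $T$ rounds and maintain $\rho:=\ln A-Y(e)\ge\eta$. This holds initially because $A\ge 2$.

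In each round, approximate $\rho$ to within $\eta$ by a multiple of $\eta$, subtract $2\eta$, and replace a negative result by 0. This gives a nonnegative multiple $\tilde\rho$ of $\eta$ with $\eta\le\rho-\tilde\rho\le3\eta$. Write $\tilde\rho=\sum_{i=0}^Kd_i2^{-i}$, where $d_0$ is its integer part and $d_1,\dots,d_K$ are bits. Replace $e$ by $e+d$.

From $x-x^2/2\le\ln(1+x)\le x$ we obtain
$$0\le\tilde\rho-Y(d)\le\tfrac12\sum_i d_i4^{-i}\le\tfrac12\min(\tilde\rho,\tilde\rho^{\,2}).$$
The new value $\rho'=\rho-Y(d)$ therefore satisfies
$$\eta\le\rho'\le3\eta+\tfrac12\min(\rho,\rho^2).$$

Initially $\rho\le K$, so after $j$ rounds $\rho\le6\eta+K2^{-j}$. Thus $\rho\le1/2$ after $\lceil\log K\rceil+2$ rounds. Since also $\rho'\le\max(6\eta,\rho^2)$, another $\lceil\log K\rceil$ rounds give (2).

Each round raises $e_i$ by at most 1 for $i\ge1$, and $Y(e)\le\ln A$ implies $e_0\le L$ throughout. As $T\le K$, Step 1 applies in every round.

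**Step 3. A telescoping sum.**

Let $J=\sum_ie_i$. Then $1\le J\le K(T+1)$, where $J\ge1$ follows from (2) and $A\ge2$. Let $t_1,\dots,t_J$ list $e_i$ copies of $1+2^{-i}$ for each $i$, in increasing order of $i$. Put $g_j=t_1\cdots t_j$, with $g_0=1$, and $g(A)=g_J=\exp Y(e)$. By (2),
$$0<A-g(A)\le6\eta A<2^{-k}.$$

Let $\delta=2^{-2K}$, so that $2J\delta\le\eta$. For $0\le j\le J$, define
$$z_j=\ln(t_{j+1}\cdots t_J)+2(J-j)\delta .$$
Then $0=z_J\le z_j\le z_0\le\ln A$.

Put $a_0=A$ and $a_J=1$. For $0<j<J$, compute $a_j$ as follows. Find the multiplicities of the factors among $t_{j+1},\dots,t_J$ from the prefix sums of $e$. Approximate $z_j$ by Step 1. Then approximate the exponential of the result to within $2^{-3K}$ by a multiple $a_j$ of $2^{-3K}$. That exponential is at least 1, so
$$|\ln a_j-z_j|\le2^{-4K}+2\cdot2^{-3K}\le\delta .$$
One fixed circuit of size $\tilde O(K)$ performs this computation, so $a_j$ depends only on $A$ and $j$.

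For every $1\le j\le J$, including the endpoints, we have $\ln a_j\le z_j+\delta$ and $\ln a_{j-1}\ge z_{j-1}-\delta$. Hence
$$\ln(t_ja_j)\le\ln t_j+z_j+\delta=z_{j-1}-\delta\le\ln a_{j-1}.$$
So $r_j:=a_{j-1}-t_ja_j$ is nonnegative. It is a multiple of $2^{-4K}$ and is less than $2^K$, so it has a binary expansion
$$r_j=\sum_{-4K\le h<K}r_{j,h}2^h,\qquad r_{j,h}\in\{0,1\}.$$
Since $g_{j-1}r_j=g_{j-1}a_{j-1}-g_ja_j$, summing over $j$ gives the exact identity
$$A=g_J+\sum_{j=1}^J\ \sum_{h:\ r_{j,h}=1}g_{j-1}2^h .\tag{3}$$

**Step 4. The expansion.**

The parameters are $K$ copies of 2, $T$ copies of $1+2^{-i}$ for each $1\le i\le K$, and one further copy of $2^h$ for each $-4K\le h<K$. A guess is either a special symbol or a pair $(j,h)$. Each has a single binary code, and other codes are rejected.

The special symbol is accepted, and the circuit selects the parameters $t_1,\dots,t_J$. A pair $(j,h)$ is accepted iff $1\le j\le J$ and $r_{j,h}=1$, and the circuit then selects $t_1,\dots,t_{j-1}$ and $2^h$.

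Testing a pair needs only $e$, $t_j$, $a_{j-1}$ and $a_j$. Selecting the parameters needs only prefix sums of $e$ and comparisons of $O(\log K)$-bit numbers. The circuit therefore has size $\tilde O(K)$. Its terms are the summands of (3), of which there are at most $1+5KJ$. ∎

## D Proofs of Theorem 1 and Corollary 1

**Theorem 1.** The program $\tau_0(\Pi)$ has size $O(N)$. The size bound, the time bound and (c) thus follow from Lemma 1 and Propositions 1 and 2, which also show that $\Lambda$ represents $\Pi$.

Let $\phi(W)$ be the extension with term $g(A(W))$. Its share of $\mu(W)$ is $g(A(W))/A(W)\ge1-2^{-k}$, which proves (a).

For (b), worlds of equal probability have the same $A$, and hence the same $g(A)$. If $A<A'$, then
$$g(A)<A\le A'-1<g(A').$$
Finally, every $g(A(W))$ with $W\in\Omega$ exceeds 1, while every other term is less than $2^{-k}$. ∎

**Corollary 1.** Take $\tau_0(\Pi)$, the gate rules for the circuit of Lemma 1, and a constraint requiring a nonzero output. As in Appendix A, the stable models correspond one-to-one to $\Omega$. For the output gate $o_i$ that holds the digit of value $2^i$, add $:\sim\mathit{not}\ o_i\ [1@i]$. Minimizing these penalties lexicographically is the same as maximizing $A(W)$. ∎

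## E Proof of Theorem 2

Fix an attribute $c$ whose pr-atoms have probabilities $p_1,\dots,p_n$. We construct an expansion whose terms at a possible world $W$ sum to $f_c(W)$. If this value is positive, one term will carry a share of at least $1-2^{-k}/N$.

**Removing the subtraction.** We decompose the probability vector into short integer vectors with compatible signs, an idea akin to that of Frank and Tardos (1987). Let $x^*=(1,p_1,\dots,p_n)$. For $b\in\{0,1\}^n$, let $h_b(x)=x_0-\sum_{i\ge1}b_ix_i$. Consider the cone in $\mathbb R^{n+1}$ defined by $x\ge0$ and, for all $b$,
$$h_b(x)\ge0\ \text{ if }h_b(x^*)>0,\qquad h_b(x)\le0\ \text{ otherwise.}$$
It is pointed and contains $x^*$. Each extreme ray lies in the kernel of $n$ linearly independent rows with entries in $\{0,\pm1\}$. By Cramer's rule, it is spanned by an integer vector with entries in $[0,n!]$.

By Carathéodory's theorem, $x^*=\sum_j\gamma_jx^j$ for at most $n+1$ such vectors, with $\gamma_1\ge\gamma_2\ge\dots>0$. The sign conditions give
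$$\rho(b):=\max(0,h_b(x^*))=\sum_j\gamma_jy_j(b),\qquad y_j(b):=\max(0,h_b(x^j))\in\{0,\dots,n!\}.$$

**Concentrating the sum.** Let $t$ be the least integer with $2^{-t}(1+(n+1)!)\le2^{-k}/N$. For $i\le j$, write
$$\gamma_j=\gamma_i2^{-t}q_{ij}+\nu_{ij},\qquad q_{ij}=\lfloor2^t\gamma_j/\gamma_i\rfloor\le 2^t,\qquad 0\le\nu_{ij}<\gamma_i2^{-t}.$$
If all $y_j(b)$ vanish, we produce no terms for $\rho(b)$. Otherwise let $i$ be the least index with $y_i(b)>0$. Then $\rho(b)\ge\gamma_i$, and
$$\rho(b)=\gamma_i2^{-t}B+\sum_{j\ge i}\nu_{ij}y_j(b),\qquad B=\sum_{j\ge i}q_{ij}y_j(b)\in[2^t,\,2^t(n+1)!].$$

Take the terms of Proposition 2 at $B$, with accuracy parameter 1, each multiplied by the parameter $\gamma_i2^{-t}$. For each $j\ge i$ with $\nu_{ij}>0$, also take $y_j(b)$ terms equal to the parameter $\nu_{ij}$, by guessing $j$ and a number below $y_j(b)$. These terms sum to $\rho(b)$. Those other than $\gamma_i2^{-t}g(B)$ sum to at most
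$$\gamma_i2^{-t}(1+(n+1)!)\le\rho(b)\,2^{-k}/N .$$

**Assembling the expansion.** In the default case of $f_c$, let $b$ indicate the applied pr-atoms, and multiply the terms above by the parameter $1/m$. In the other two cases use the single term $f_c(W)$, which is 1 or some $p_i$, or no term if it is 0.

Run the expansions of all attributes side by side with disjoint guesses. Accept iff all of them accept and the constraints on possible worlds hold. The terms multiply, so they sum to $\hat\mu(W)$. For $W\in\Omega$, one of them has a share of at least $(1-2^{-k}/N)^N\ge1-2^{-k}$. Proposition 1 gives a $k$-accurate representation.

For one attribute, the vectors $x^j$ have $\tilde O((n+1)^3)$ digits and the numbers $q_{ij}$ have $O((n+1)^2t)$ digits, where $t=O(k+\log N+n\log (n+1))$. Given the logical tests of Appendix B, the circuit is nearly linear in these quantities and in $|\mathit{Range}(c)|$. Summing over the attributes gives $\tilde O(N^3+N^2k)$. ∎

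## F Proof of Theorem 3

We use the case of first powers in the solution of Waring's problem with friable numbers by Drappeau and Shao (2016), which builds on Harper (2016). No other proof in this paper depends on it.

**Three-Summand Theorem.** *There are positive integers $C$ and $n_0$ such that every integer $B\ge n_0$ is a sum of three positive integers with no prime factor larger than $(\ln B)^C$.*

Let $B=n_0A(W)$, with $A(W)$ from Lemma 1. Then $B<2^{L'}$ for some $L'=O(N\log N)$. A *certificate* $v$ specifies integers $n_1,n_2,n_3$ by giving, for each of them and each prime $q\le(L')^C$, an exponent at most $L'$. It is *valid* if $n_1+n_2+n_3=B$. A polynomial-size circuit tests validity, and a valid certificate exists iff $W\in\Omega$.

Let $E$ have $L'$ copies of each of these primes as parameters. It accepts a guess $(v,i)$ iff $v$ is valid and $i\in\{1,2,3\}$, and the term is $n_i$. We add hard rules to $\Lambda(\Pi,E)$ that keep only the lexicographically least valid certificate, using the saturation technique of Eiter and Gottlob (1995).

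Let $\psi$ be a polynomial-size CNF formula in the old atoms and new variables $z$ that is satisfiable, for given values of the old atoms, iff a valid certificate smaller than $v$ exists. With new atoms $z$, $\bar z$ and $\mathit{sat}$, add
$$z\,;\bar z,\qquad z\leftarrow\mathit{sat},\qquad\bar z\leftarrow\mathit{sat},\qquad\bot\leftarrow\mathit{not}\ \mathit{sat}.$$
For each clause of $\psi$, add a rule that derives $\mathit{sat}$ from the complements of its literals. In that rule, $\neg z$ is written $\bar z$, and $\neg a$ is written $\mathit{not}\ a$ for an old atom $a$.

By splitting, fix a stable model of the old hard part. Any stable extension of it contains $\mathit{sat}$, and hence all new atoms. This set is minimal iff the reduct of the new rules has no model without $\mathit{sat}$. A satisfying assignment of $\psi$ gives such a model. Conversely, choosing one of $z,\bar z$ for each $z$ from such a model gives a satisfying assignment. So the old stable model has exactly one stable extension if $v$ is least, and none otherwise.

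Each $W\in\Omega$ is thus left with three stable models, whose terms sum to $n_0D\hat\mu(W)$. The argument of Appendix A gives the first claim.

For the second claim, consider $g(A)$ from Appendix C. It is a multiple of $2^{-H}$ with $H=K^2(T+1)$, and a polynomial-size circuit computes it exactly. Reject all guesses if $A(W)=0$. Otherwise apply the construction above to
$$B=n_02^H\big(A(W)-g(A(W))\big),$$
an integer of polynomial length that is at least $n_0$. Multiply the three terms by the parameter $1/(n_02^H)$, and also allow $i=0$, with term $g(A(W))$. The four terms sum to $A(W)$, and the proof of Theorem 1(a) and (b) applies unchanged. ∎

## G Proof of Theorem 4

Positive integers are *multiplicatively independent* if their logarithms are linearly independent over $\mathbb Q$. Part (i) of the next lemma is the argument of Zhang, Holtzen, and Van den Broeck (2020, Theorem 2), applied to (1).

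**Lemma 2.** *Suppose that $\mu(W_i)=\gamma A_i$ for $i=1,\dots,M$, where $\gamma>0$ and $A_1,\dots,A_M\le2^\ell$ are multiplicatively independent integers. Let $\Lambda$ be a $k$-accurate representation.*

*(i) If $k=\infty$, then $\Lambda$ has at least $M-1$ distinct soft weights.*

*(ii) If $k\ge(\ell+1)M$, then $\Lambda$ has at least $M/\log(M+1)-1$ soft formulas.*

*Proof.* (i) By (1), each $\ln A_i$ lies in the rational span of $\ln(\gamma Z)$ and the soft weights. That span therefore has dimension at least $M$.

(ii) Let $s$ be the number of soft formulas. Let $v_i\in\{0,1\}^{s+1}$ consist of a 1 followed by their truth values in $\phi(W_i)$. The subset sums of $v_1,\dots,v_M$ take at most $(M+1)^{s+1}$ values. If the claim fails, this is less than $2^M$, so two distinct index sets $U,V$ have the same sum. Then $|U|=|V|$ and, by (1),
$$\prod_{i\in U}P_\Lambda(\phi(W_i))=\prod_{i\in V}P_\Lambda(\phi(W_i)).$$

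By independence, the integers $X=\prod_{i\in U}A_i$ and $X'=\prod_{i\in V}A_i$ differ, say $X<X'\le2^{\ell M}$. Since $(1-2^{-k})\gamma A_i\le P_\Lambda(\phi(W_i))\le\gamma A_i$, we get
$$1-M2^{-k}\le(1-2^{-k})^M\le X/X'\le1-2^{-\ell M}.$$
Thus $2^k\le M2^{\ell M}<2^{(\ell+1)M}$, a contradiction. ∎

For Theorem 4(a), apply (i) to the worlds of Example 1 for which $A$ is prime.

For (b), let $\ell\le n$ be the largest integer with $(\ell+1)\pi(2^\ell)\le k$. Chebyshev's estimate $\pi(x)=\Theta(x/\log x)$ and $k\le 2^n$ give $2^\ell=\Theta(k)$. Apply (ii) to the $M=\Theta(k/\log k)$ primes up to $2^\ell$. ∎

## H Proof of Theorem 5

**Upper bounds.** Theorem 1 gives $S(N,k)=\tilde O(N+k)$. Since $S(N,k)$ is nondecreasing in $k$, it remains to bound $S(N,\infty)$.

Let $B=\lceil N/\log N\rceil$. A sum of probabilities of the program with denominators at most $B$ is a multiple of $1/\mathrm{lcm}(1,\dots,B)$ in $[0,N]$. By Chebyshev's estimate, this least common multiple is $2^{O(B)}$. At most $N/\log B$ probabilities have larger denominators. Hence the probabilities have $2^{O(N/\log N)}$ subset sums, and each $f_c$ takes $2^{O(N/\log N)}$ values.

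Use an expansion with an empty guess and one parameter for each attribute $c$ and each positive value of $f_c$. It accepts iff $A(W)>0$, and it selects parameters by comparing $D_cf_c(W)$ from Appendix B with each candidate. Its only term at $W\in\Omega$ is $\hat\mu(W)$. By Proposition 1, $S(N,\infty)\le2^{O(N/\log N)}$.

**A second family.** Let $q_1,\dots,q_n$ be the first $n$ primes greater than $n$. Put $Q=\prod_{i\le n}q_i$ and $q_{n+i}=q_i$. Then $\sum_{i\le n}1/q_i<1$ and $\ell:=\lceil\log Q\rceil=O(n\log n)$.

Program $\Pi'_n$ has random Boolean attributes $b_1,\dots,b_{2n}$, a random attribute $c$ with range $\{0,\dots,2n+1\}$, and the pr-atoms
$$pr(c=i\mid b_i)=\frac1{q_i},\qquad pr(c=i\mid{\sim}b_i)=0\qquad(1\le i\le 2n),$$
$$pr(c=2n+1)=1-\sum_{i\le n}\frac1{q_i}.$$
It is consistent and has length $O(n\log n)$. The default probability of $c=0$ is
$$\max\Big(0,\ \sum_{i\le n}\frac{1-b_i-b_{n+i}}{q_i}\Big).$$
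So, for a fixed $\gamma>0$, every positive integer
$$A=\sum_{i\le n}x_i\,Q/q_i,\qquad x_i\in\{-1,0,1\},\tag{4}$$
has a world of probability $\gamma A$. All these integers are less than $Q$.

The $2^n$ subset sums of the numbers $Q/q_i$ are distinct, as one sees by reducing modulo each $q_i$. For every prime less than $2^n$, two of them are congruent modulo that prime. Their positive difference has the form (4), so every such prime divides some integer of that form.

Choose $A_1,A_2,\dots$ successively. At each step, take a prime less than $2^n$ that divides no earlier choice, and an integer (4) divisible by it. Each choice has at most $\ell$ prime factors, so we obtain at least $\pi(2^n-1)/\ell$ integers. For large $n$, this is at least $2^{n/2}$. They are multiplicatively independent, because the prime chosen for the last integer in a nontrivial relation would divide no other integer in it.

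**Lower bounds.** A program consisting of $\Theta(N)$ facts needs size $\Omega(N)$, since every atom of a stable model must occur in the program. This settles $k\le N$.

Choose $\beta_1>0$ so that $\Pi_{\lceil\beta_1\sqrt N\rceil}$ has length at most $N$. For $N<k\le2^{\beta_1\sqrt N}$, Theorem 4(b) gives $S(N,k)=\Omega(k/\log^2k)$.

Next choose $n=\Theta(N/\log N)$ so that $\Pi'_n$ has length at most $N$, and a constant $\beta>0$ with $\beta N/\log N\le n/2$ for all large $N$. Suppose that $2^{\beta_1\sqrt N}<k\le2^{\beta N/\log N}$. Then $\ell=O(N)=O(\log^2k)$. Apply Lemma 2(ii) to $M=\lfloor k/(\ell+1)\rfloor\le2^{n/2}$ of the independent integers above. This gives $S(N,k)=\Omega(k/\log^3k)$ and completes the first case of the theorem.

For larger $k$, monotonicity gives $S(N,k)\ge S(N,\lfloor2^{\beta N/\log N}\rfloor)=2^{\Omega(N/\log N)}$. ∎
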